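# Feature screening for polynomial interactions among independent predictors: critical moments and minimax sample sizes

Claude

*Autonomous unpublished manuscript*

He, Hao, Xu, He and Liu (2021) recommended screening by the Bergsma–Dassios sign correlation $\tau_b^*$ because it responds to interactions and heterogeneity and needs no moment condition. Their guarantee assumes that every active predictor has a marginal signal. In this paper, we determine when that signal must exist and how small it can be. The predictors are independent and continuous. The continuous response is an unknown increasing function of $T+\varepsilon$, where $T$ is a polynomial of degree at most $m$ in the predictor under study and is arbitrary in all other inputs. Let $S$ be the total variance of $T$ due to that predictor, on a scale where $\mathbb E|T|^\alpha\le1$ and $P(|\varepsilon|>1)\le1/4$, and put $r=\alpha/(\alpha-2)$ for $\alpha>2$. We obtain three results. First, finite variance of $T$ guarantees a marginal signal, whereas a bounded predictor with a quadratic effect can be exactly independent of a response having all moments of order below two. Second, $\tau_b^*\ge cS^{3mr}$, and the exponent is sharp for bounded predictors. Third, for bounded predictors and $p\ge1/S$, the minimax sample size for sure screening has order $S^{-m\max(2,r)}\log p$ when $\varepsilon=0$ and $\alpha\ne4$, and order $S^{-2mr}\log p$ when $\varepsilon$ is unrestricted. One marginal rank procedure attains both orders, and the lower bounds cover all procedures, marginal or not.

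Keywords and phrases: Bergsma–Dassios sign correlation, Feature screening, Interaction, Sure screening property, Minimax sample size, Radon transform.

## 1. INTRODUCTION

When the number $p$ of predictors far exceeds the sample size $n$, an analysis often begins by discarding those that appear unrelated to the response. A predictor lost at this stage cannot be recovered later. It is therefore essential to know whether importance in the joint model can be seen one predictor at a time.

Fan and Lv (2008) introduced sure independence screening for linear models. Li, Peng, Zhang and Zhu (2012) based it on Kendall's $\tau$, Li, Zhong and Zhu (2012) on distance correlation, and He et al. (2021) on the sign correlation of Bergsma and Dassios (2014). For two-way interactions, Fan, Kong, Li and Lv (2016) used the correlation between squared predictors and the squared response. Our upper bounds start from the same second-moment idea. Chen and Meka (2020) recovered the relevant directions of noiseless Gaussian polynomials, with a constant obtained by compactness that depends on the number of directions. Joshi, Misiakiewicz and Srebro (2024) and Damian, Lee and Bruna (2025) found how the complexity of recovery scales with the ambient dimension for a fixed link. To our knowledge, no earlier result gives the sharp dependence on a variable's importance uniformly over polynomial interactions, or the effect of tails on that dependence.

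The procedure of He et al. (2021) brings the issue into focus. Their theorem needs no moments, and $\tau_b^*$ vanishes only under independence, as is now known for all bivariate laws (Grünewald and Huang, 2026). However, they assume $\tau_b^*(X_k,Y)\ge2cn^{-\kappa}$ for every active $k$. We show that moment conditions return as soon as one tries to verify this assumption.

The reason is as follows. A polynomial effect must change the conditional second moment of the latent response. For degree $m$, this change can be as small as the $m$th power of the predictor's importance. Our main construction then moves the change from the centre of the distribution to the far tails, while the predictor keeps its effect on typical observations. The number of moments decides how far it can be moved. This produces transitions at two and at four moments.

Section 2 gives the model, the screening procedure and the theorems. Section 3 works out three examples. The proofs are in the Appendices.

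## 2. METHOD

### 2.1 Preliminary: the model and the hiding order

Let $X_1,\ldots,X_p$ be independent with a common atomless law $\mu$, and write $\mathbf x=(X_1,\ldots,X_p)^T$. Our statistics use only ranks, so each predictor may be observed through its own unknown strictly increasing transformation. Consider the model

$$Y=g(T+\varepsilon),\qquad T=f(\mathbf x,e),\tag{1}$$

where $\mathbf x$, $e$ and $\varepsilon$ are independent, $g$ is strictly increasing, and $Y$ has a continuous distribution function $G$. The unobserved input $e$ allows heterogeneous errors inside $T$. The error $\varepsilon$ need not have any moments.

The importance of $X_k$ is its unnormalized total Sobol index (Homma and Saltelli, 1996),

$$S_k=\mathbb E\operatorname{Var}(T\mid\mathbf x_{-k},e).$$

Fix a finite-dimensional space $V\subset L^2(\mu)$ that contains the constants and some nonconstant function. The main case is the space $V_m$ of polynomials of degree at most $m$. We say that $X_k$ *enters through* $V$ if $x_k\mapsto f(\mathbf x,e)$ belongs to $V$ for almost every value of the other arguments. Its coefficients may depend on those arguments in any way. For $0<S\le1$, define

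$$D(S)=\{k:X_k\text{ enters through }V,\ S_k\ge S\},\qquad I=\{k:f\text{ does not depend on }x_k\}.$$

No sparsity, heredity or bound on the interaction order is imposed.

The rates depend on $V$ through one number. With $X\sim\mu$, let

$$\eta(S)=\min\Big\{\mathbb E|w(X)-\mathbb Ew(X)|:\ w=\sum_iv_i^2,\ v_i\in V,\ \mathbb Ew(X)\le1,\ \sum_i\operatorname{Var}v_i(X)\ge S\Big\}.$$

Lemma 1 shows that there are two possibilities. Either $\eta(S)\asymp S^\gamma$ for a rational $\gamma\ge1$, or some family in $V$, not all constant, has a constant sum of squares. In the second case we set $\gamma=\infty$. We call $\gamma$ the *hiding order* of $V$. The lemma also gives

$$\gamma=m\quad\text{for }V=V_m.$$

If $\gamma=\infty$, combining such a family with independent standard normal coefficients gives a response independent of $X$. We therefore assume $\gamma<\infty$ in all theorems.

Finally, put $\Delta_k(x,y)=\operatorname{Cov}\{I(X_k\le x),I(Y\le y)\}$, where $I(\cdot)$ denotes an indicator. For continuous margins, $\tau_b^*=3\tau^*/2$ and

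$$\tau^*(X_k,Y)=12\,\mathbb E\Delta_k(X_k,Y)^2+24\iint\Delta_k(x,y)^2\,\mu(dx)\,dG(y).\tag{2}$$

See Yanagimoto (1970) and Drton, Han and Shi (2020).

### 2.2 The marginal signal of an active predictor

We first ask whether there is any signal at all.

**Theorem 1 (Critical Moment).**

*(a) If $\mathbb ET^2<\infty$, $X_k$ enters through $V$ and $S_k>0$, then $\tau_b^*(X_k,Y)>0$, whatever the law of $\varepsilon$.*

*(b) Suppose that $\mu$ is concentrated on $[-1,1]$. There are measurable functions $a_0,a_1,a_2$ such that*

$$Y=a_0(X_2)+a_1(X_2)X_1+a_2(X_2)X_1^2$$

*is continuous and independent of $X_1$, although $(a_1(X_2),a_2(X_2))\ne(0,0)$ with probability at least $1/2$ and $\mathbb E|Y|^\alpha<\infty$ for every $0<\alpha<2$.*

For quantitative statements we use the following condition.

(C1) For some $\alpha>2$, $\mathbb E|T|^\alpha\le1$ and $P(|\varepsilon|>1)\le1/4$.

Once $\mathbb E|T|^\alpha<\infty$, this only fixes the unit in which $S_k$ is measured, since a change of scale can be absorbed in $g$. The sharpness results use a second condition.

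(C2) The support of $\mu$ is $[-1,1]$, $V\subset C^\infty[-1,1]$, and either $V=V_1$ or $V\supseteq V_2$.

Throughout, $r=\alpha/(\alpha-2)$. Unless stated otherwise, positive constants $c,C$ depend only on $\mu$, $V$ and $\alpha$, and may change between appearances.

**Theorem 2 (Minimum Signal).** *Under (C1),*

$$\tau_b^*(X_k,Y)\ge cS^{3r\gamma}\quad\text{for all }k\in D(S).$$

*Under (C2), for every $\nu>0$ and all sufficiently small $S$, some model $Y=f(X_1,X_2)$ satisfies (C1), $1\in D(S)$ and $\tau_b^*(X_1,Y)\le S^{3r\gamma-\nu}$.*

Thus the signal condition of He et al. (2021) holds on $D(S)$ when $S$ exceeds a suitable multiple of $n^{-\kappa/(3r\gamma)}$. Under (C2), this exponent cannot be improved.

### 2.3 Optimal feature screening

Formula (2) averages over the response and gives little weight to its tails, which is where the least favourable signal lies. We therefore use a supremum with the weighting of Anderson and Darling (1952). Related utilities were used for screening by Mai and Zou (2015) and Zhou and Zhu (2018).

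Let $\hat\Delta_k$ and $\hat G$ be the empirical versions of $\Delta_k$ and $G$ from $n$ independent observations, with $n,p\ge2$. Put $\lambda=\log(np)/n$ and define

$$\hat\omega_k=\sup_{x,y}\frac{|\hat\Delta_k(x,y)|}{[\min\{\hat G(y),1-\hat G(y)\}+\lambda]^{1/2}},\qquad \hat D=\{k:\hat\omega_k>c_0\sqrt\lambda\},$$

where $c_0$ is a sufficiently large absolute constant. The procedure takes $O(n^2p)$ operations and uses no knowledge of $g,\mu,V,\alpha$ or $S$. Set

$$n_*(S)=\begin{cases}S^{-2\gamma},&\varepsilon=0,\ \alpha>4,\\ S^{-2\gamma}\log^2(2/S),&\varepsilon=0,\ \alpha=4,\\ S^{-r\gamma},&\varepsilon=0,\ 2<\alpha<4,\\ S^{-2r\gamma},&\text{general }\varepsilon.\end{cases}$$

The case $\varepsilon=0$ still allows any error with $\alpha$ moments, since it can be included in $e$.

**Theorem 3 (Sure Screening and Ranking Consistency).** *Under (C1), if $n\ge Cn_*(S)\log(np)$, then with probability at least $1-(np)^{-1}$,*

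$$\min_{k\in D(S)}\hat\omega_k>c_0\sqrt\lambda\ge\max_{k\in I}\hat\omega_k.$$

*In particular, $D(S)\subseteq\hat D$ and $\hat D\cap I=\emptyset$.*

The next theorem applies to every procedure, including those that examine all predictors jointly with unlimited computation.

**Theorem 4 (Minimax Sample Size).** *Let $\alpha>2$, let $S$ be sufficiently small and $p$ sufficiently large. Let $\tilde D$ be any procedure that selects at most $\sqrt p$ predictors. In each case below, some model of the stated form satisfies (C1) and $P\{D(S)\subseteq\tilde D\}\le1/2$.*

*(a) Condition (C2) holds and $n\le cS^{-\gamma\max(2,r)}\log p$. The model is $Y=f(X_k,X_p)$ for some $k$. If $\alpha\ge4$, (C2) may be replaced by $V\subset L^\alpha(\mu)$.*

*(b) Condition (C2) holds and $n\le cS^{-2r\gamma}\log p$. The model is $Y=f(X_k,X_p)+\varepsilon$ for some $k$.*

*(c) $\mu=N(0,1)$, $V=V_m$, $p\ge Cn^2$ and $n\le cS^{-2m}\log p$. The model is $Y=f(\mathbf x)$, with $f$ a polynomial of total degree at most $m+1$.*

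When $p\ge1/S$, the factor $\log(np)$ in Theorem 3 can be replaced by $\log p$ after enlarging $C$. Under (C2), Theorems 3 and 4 then match up to constants, except for a squared logarithm when $\alpha=4$ and $\varepsilon=0$. For normal predictors they match when $\alpha>4$ and $\varepsilon=0$. We do not claim sharpness in the other regimes for unbounded predictors.

The least favourable $f$ is irregular in $X_p$ in parts (a) and (b), and has many active predictors in part (c). Joint methods may do better when $f$ is both sparse and regular in every argument.

## 3. EXAMPLES

**Example 1.** He et al. (2021) simulate $\log Y=2X_1^2+5X_1X_2+2X_3+\varepsilon$ with Cauchy errors. This has the form (1), with $\gamma=2$ for $X_1$ and $\gamma=1$ for $X_2$ and $X_3$. More generally, $\gamma=1$ in every multilinear model, whatever its interaction order.

Their predictors are correlated and normal. If the covariance matrix is known and nonsingular, replace $X_k$ in the utility by its standardized residual on $\mathbf x_{-k}$. This residual is independent of $\mathbf x_{-k}$, and the polynomial degree and $S_k$ are unchanged. The proofs treat each $k$ separately, so Theorem 1(a), the first part of Theorem 2 and Theorem 3 hold for the residuals.

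**Example 2.** For independent standard normal predictors, let

$$Y=(1-\delta^2X_1^2)X_2+\sqrt2\,\delta X_1X_3.$$

Then $S_1=2\delta^2+2\delta^4$, but $Y\mid X_1\sim N(0,1+\delta^4X_1^4)$. The mutual information between $X_1$ and $Y$ is $O(S_1^4)$. A linear main effect of the same importance in normal noise has information of order $S_1$.

**Example 3.** Let $\mu$ be uniform on $[-1,1]$. Spaces of continuous splines with fixed knots have $\gamma<\infty$, because a constant sum of squares forces every polynomial piece to be constant. A space containing $\cos u$ and $\sin u$ has $\gamma=\infty$. So does a space containing a nonconstant indicator function.

## APPENDIX A. SOME LEMMAS

**Lemma 1.** *Either $\eta(S)\asymp S^\gamma$ on $(0,1]$ for a rational $\gamma\ge1$, or some family in $V$, not all constant, has a constant sum of squares. For $V_m$, the first alternative holds with $\gamma=m$.*

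*Proof.* In an orthonormal basis $\mathbf v$ of $V$, we have $w=\mathbf v^TM\mathbf v$ with $M$ positive semidefinite. Both constraints are linear in $M$, and $\mathbb Ew=\operatorname{tr}M$. Hence the minimum is attained.

Replace the $L^1$ norm by a Euclidean norm on the span of products of elements of $V$. This changes $\eta$ by a bounded factor and makes it semialgebraic. A semialgebraic function either vanishes near zero or is asymptotic to a constant times a rational power (Bochnak, Coste and Roy, 1998). Since $\eta$ is nondecreasing, the dichotomy follows. Scaling a fixed family gives $\eta(S)\le CS$, so $\gamma\ge1$.

For $V_m$, write $(v_i(u))_i=\sum_{j\le m}\mathbf a_ju^j$ and put $t=\mathbb E|w-\mathbb Ew|$. If $t=0$, inspection of leading coefficients shows that all $v_i$ are constant. If $0<t\le1$, equivalence of norms gives

$$w(u)\le1+Ct(1+|u|)^{2m}\le C\quad\text{for }|u|\le t^{-1/(2m)}.$$

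Rescaling this interval to $[-1,1]$ gives $|\mathbf a_j|\le Ct^{j/(2m)}$. Hence $\sum_i\operatorname{Var}v_i\le Ct^{1/m}$, which is trivially true also for $t>1$. Thus $\eta(S)\ge cS^m$.

For the converse we use the polynomials of Butterworth (1930). Let $B(s)=\prod_j(s-\zeta_j)$, where the $\zeta_j$ are the $m$ roots of $1+s^{2m}$ in the upper half-plane. For real $s$, $|B(s)|^2=1+s^{2m}$. Also $B'(0)\ne0$, since $\sum_j\zeta_j^{-1}$ has negative imaginary part. The real polynomials defined by $v_1(u)+iv_2(u)=B(\delta u)$ satisfy, as $\delta\to0$,

$$v_1^2+v_2^2=1+\delta^{2m}u^{2m},\qquad \operatorname{Var}v_1+\operatorname{Var}v_2\asymp\delta^2.\tag{A.1}$$

After normalization, $\eta(S)\le CS^m$. ∎

**Lemma 2.** *Assume (C1) and let $k\in D(S)$. There is a function $a$ with $\|a\|_{L^2(\mu)}=1$ such that*

$$\Psi(y)=\int a(x)\operatorname{Cov}\{I(X_k\le x),I(T\le y)\}\,\mu(dx),\qquad\tilde\Psi(y)=\mathbb E\Psi(y-\varepsilon)$$

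*satisfy*

$$\Big|\int y\Psi(y)\,dy\Big|\ge cS^\gamma,\qquad\|\tilde\Psi\|_\infty\ge cS^{r\gamma}.$$

*Proof.* Write $T=\mathbf A^T\mathbf v(X_k)$, with $\mathbf A$ independent of $X_k$. Factorizing $\mathbb E\mathbf A\mathbf A^T$ gives $v_i\in V$ with

$$w(u):=\mathbb E(T^2\mid X_k=u)=\sum_iv_i(u)^2,\qquad\sum_i\operatorname{Var}v_i=S_k.\tag{A.2}$$

Since $\mathbb Ew\le1$, we have $\mathbb E|w-\mathbb Ew|\ge cS^\gamma$. The linear map sending $w$ to $x\mapsto\operatorname{Cov}\{I(X\le x),w(X)\}\in L^2(\mu)$ has only the constants in its kernel. By finite dimensionality, the image of our $w$ has norm at least $cS^\gamma$. Let $a$ be this image, normalized. The first claim follows from

$$\operatorname{Cov}\{I(X_k\le x),T^2\}=-2\int y\operatorname{Cov}\{I(X_k\le x),I(T\le y)\}\,dy.$$

For the second claim, note that $|\Psi(y)|\le\min(1,|y|^{-\alpha})$ by Markov's inequality. Fix an integer $b>\alpha$. Choose a real Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and which satisfies $\psi(y)=y+O(|y|^b)$ at zero. One is obtained by multiplying any real Schwartz function with such a transform, nonzero at zero, by a suitable polynomial. For $L\ge4$, put

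$$J(z)=\int L\psi\{(y-z)/L\}\Psi(y)\,dy.$$

Then

$$\Big|J(0)-\int y\Psi(y)\,dy\Big|\le C\int|y|^{1-\alpha}\min(1,|y|/L)^{b-1}dy\le CL^{2-\alpha}.$$

Bernstein's inequality for band-limited functions gives $\|J'\|_\infty\le\|J\|_\infty/L$. By (C1),

$$\|J-\mathbb EJ(\cdot-\varepsilon)\|_\infty\le(1/L+1/2)\|J\|_\infty\le\tfrac34\|J\|_\infty.$$

Therefore $\|J\|_\infty\le4\|\mathbb EJ(\cdot-\varepsilon)\|_\infty\le CL^2\|\tilde\Psi\|_\infty$. We conclude that

$$cS^\gamma\le CL^2\|\tilde\Psi\|_\infty+CL^{2-\alpha}.$$

Take $L$ to be a large multiple of $S^{-\gamma/(\alpha-2)}$. ∎

The next two lemmas construct the least favourable models. If the intercept and slope $A=(A_0,A_1)$ of a random line have density $\rho$, its value at $u$ has density

$$\mathcal R\rho(u,y)=\int\rho(y-uz,z)\,dz.$$

This use of the Radon transform comes from random coefficient regression (Beran, Feuerverger and Hall, 1996). Identification in that model with bounded regressors is known to depend on tails (Masten, 2018).

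Call a real function on $[-2,2]\times\mathbb R$ an *atom of scale $\ell$ and size $a$* if it equals $a\ell^{-1}d(u,y/\ell)$, where

$$(1+|y|)^k|\partial_u^i\partial_y^jd(u,y)|\le C_{ijk}\quad\text{for all }i,j,k.$$

Fix an integer $b\ge3$. An atom is *balanced* if its moments in $y$ of orders $0,\ldots,b-1$ vanish for every $u$. Constants below may depend on $b$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$.

**Lemma 3.** *A balanced atom of scale $\ell$ and size $a$ agrees for $|u|\le1$ with $\mathcal R\rho$ for some real function $\rho$ satisfying*

$$|\rho(A)|\le Ca\ell^{-2}(1+|A|/\ell)^{-2-b}.$$

*Proof.* By scaling, take $a=\ell=1$. Let $\hat d$ be the Fourier transform in $y$. Define

$$\Phi(\xi_0,\xi_1)=\chi(\xi_1/\xi_0)\,\hat d(\xi_1/\xi_0,\xi_0),$$

extended by zero outside the cone $|\xi_1|<2|\xi_0|$. Because the moments vanish, derivatives of $\Phi$ of order $j$ are $O(|\xi|^{b-j})$ for $0<|\xi|\le1$. All derivatives decay rapidly at infinity.

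Use a smooth dyadic partition near the origin. The piece with $|\xi|\asymp2^{-j}$ has inverse transform bounded by $C2^{-j(b+2)}(1+2^{-j}|A|)^{-b-3}$, by integration by parts. The piece away from the origin is a Schwartz function. Summing gives the stated bound for the inverse transform $\rho$ of $\Phi$, which is real because $\Phi(-\xi)=\overline{\Phi(\xi)}$. Finally, for $|u|\le1$, the transform of $\mathcal R\rho(u,\cdot)$ is $\Phi(\xi,u\xi)=\hat d(u,\xi)$. ∎

Let $q_R$ be the probability density proportional to $(1+|y|/R)^{-1-b}$.

**Lemma 4 (Transport to the Tails).** *Assume (C2), and fix $\alpha>2$ and an integer $b>\alpha$. For small $S$, put $Q=S^\gamma$, and let $R$ be the largest power of two not exceeding $Q^{-1/(\alpha-2)}$. Let $L\in[1,R]$ be a power of two. There is a random function $Z\in V$, independent of $X\sim\mu$, such that*

$$\sup_{|u|\le1}\mathbb E|Z(u)|^\alpha\le C,\qquad\mathbb E\operatorname{Var}\{Z(X)\mid Z\}\ge cS.$$

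*For $|u|\le1$, $Z(u)$ has an even density $p_u=p_*+O_u+E_u$. Here $p_*$ does not depend on $u$, $O_u$ vanishes on $(-L,L)$, and*

$$\|O_u\|_1\le CQL^{-2},\qquad|E_u|\le CQL^{-2}(L/R)^bq_R.$$

*If $L=R$, then also $|O_u|\le CQR^{-2}q_R$.*

*Proof.* If $V=V_1$, then $Q=S$. With probability $QR^{-2}$ take $Z(u)=\pm R(U+u)$, with a random sign and $U$ uniform on $[2,3]$. Otherwise take a standard normal constant. All claims hold with $E_u=0$.

Now suppose that $V\supseteq V_2$. Choose $v_i$ attaining $\eta(S)$, and add a constant function to the family so that $\mathbb Ew=1$. By finite dimensionality, $w-1$ extends smoothly to $[-2,2]$ with every derivative, including the zeroth, of order $O(Q)$.

*Step 1: a positive measure on functions.* Let $N_0,N_1,\ldots$ be independent standard normal variables. Constants $\kappa\in(0,1/4]$ and $K\ge1$ will be chosen in Step 3. Until then, all implied constants are independent of them. For $\ell=1,2,4,\ldots,R$, put

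$$a_\ell=KQ\ell^{-2},\qquad h_\ell=\{1+\log_2(R/\ell)\}^{-2},$$

so that $\sum_\ell h_\ell\le2$. Add the laws of the following random functions with the stated masses.

| Function of $u$ | Mass |
|---|---|
| $\sum_iN_iv_i(u)$ | $1/2$ |
| $\ell(N_0+\kappa uN_1)$, for each $\ell$ | $a_\ell$ |
| $\ell N_0(1-h_\ell\kappa^2u^2/2)$, for each $\ell$ | $a_\ell/h_\ell$ |

Write $\phi[v]$ for the centred normal density with variance $v$, and put $s=\kappa^2u^2$. Apart from a term free of $u$, the density of the value at $u$ is $\Lambda_0+\sum_\ell\Lambda_\ell$, where $\Lambda_0=(\phi[w(u)]-\phi[1])/2$ and

$$\Lambda_\ell=a_\ell\{\phi[\ell^2(1+s)]-\phi[\ell^2]\}+\frac{a_\ell}{h_\ell}\{\phi[\ell^2(1-h_\ell s/2)^2]-\phi[\ell^2]\}.$$

The function $\Lambda_0$ is an atom of scale one and size $Q$. In $\Lambda_\ell$, the terms linear in $s$ cancel. Taylor's formula, uniformly in $h_\ell\in(0,1]$, shows that $\Lambda_\ell$ is an atom of scale $\ell$ and size $\kappa^4a_\ell$. Its moments of orders zero and one vanish, and

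$$\int y^2\Lambda_\ell(u,y)\,dy=KQh_\ell\kappa^4u^4/4.\tag{A.3}$$

*Step 2: passing moments from each scale to the next.* Put $M=Q(1+K\kappa^4)$. For $0\le i<b$, let $m_{\ell,i}(u)$ be the $i$th moment of $\Lambda_0+\sum_{1\le\ell'\le\ell}\Lambda_{\ell'}$. This function and its derivatives are $O(M\ell^{i-2})$. For $i\le1$ it vanishes. For $i=2$ the bound follows from (A.3) and $\sum h_\ell\le2$. For $i\ge3$ it follows by summing a geometric series.

Choose smooth functions $\psi_0,\ldots,\psi_{b-1}$ supported in $[1,2]$ with $\int y^j\psi_i=I(i=j)$ for $j<b$. Define

$$\Gamma_\ell(u,y)=\sum_{i<b}m_{\ell,i}(u)\,\ell^{-i-1}\psi_i(y/\ell),\qquad\Gamma_{1/2}=\Lambda_0.$$

For $1\le\ell\le L$, the function $\Lambda_\ell+\Gamma_{\ell/2}-\Gamma_\ell$ is a balanced atom of scale $\ell$ and size $M\ell^{-2}$. These atoms sum to $\Lambda_0+\sum_{1\le\ell\le L}\Lambda_\ell-\Gamma_L$.

Also, $\chi(y/L)\sum_{\ell>L}\Lambda_\ell$ is an atom of scale $L$ and size $ML^{-2}$, since $\sum_{\ell>L}\ell^{-3}\le L^{-3}$. Balance it by subtracting a combination $\Gamma'$ of the $\psi_i(y/L)$, which is an atom of the same scale and size.

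Apply Lemma 3 to all these balanced atoms and add the results. We obtain $\rho$ such that, for $|u|\le1$,

$$\Lambda_0+\sum_\ell\Lambda_\ell-\mathcal R\rho=\Gamma_L+\Gamma'+\{1-\chi(y/L)\}\sum_{\ell>L}\Lambda_\ell=:O_u,\tag{A.4}$$

and

$$|\rho(A)|\le CM\sum_{\ell\le L}\ell^{-4}(1+|A|/\ell)^{-2-b}\le C_1M(1+|A|)^{-4}(1+|A|/L)^{2-b}.\tag{A.5}$$

The function $O_u$ has the required support and bounds. If $L=R$, it equals $\Gamma_R$.

*Step 3: positivity.* The lines in the second row of the table have total coefficient density

$$\pi(A)=\sum_\ell\frac{a_\ell}{2\pi\kappa\ell^2}\exp\Big\{-\frac{A_0^2+A_1^2/\kappa^2}{2\ell^2}\Big\}.$$

For $|A|\le\kappa R$, keep only the smallest $\ell\ge\max(1,|A|/\kappa)$. This gives

$$\pi(A)\ge c_1KQ\kappa^3(1+|A|)^{-4}.$$

Choose $\kappa$ with $C_1\kappa\le c_1/2$, and then $K\ge2C_1/(c_1\kappa^3)$. By (A.5), $|\rho|\le\pi$ on this disk. We may therefore replace $\pi$ by $\pi-\rho I(|A|\le\kappa R)$, which lies between $0$ and $2\pi$.

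The total mass is now at most $1/2+CQ\log^2(2R)$, which is below one for small $S$. Give the remaining mass to standard normal constants, and let $Z$ have the resulting law.

*Step 4: verification.* By (A.4), the density of $Z(u)$ is $p_*+O_u+E_u$, where $E_u=\mathcal R\{\rho I(|A|>\kappa R)\}(u,\cdot)$. On the line $A=(y-uz,z)$ we have $|A|\ge c(|y|+|z|)$. Hence (A.5) gives

$$|E_u(y)|\le CQL^{b-2}(R+|y|)^{-1-b},$$

as required. The first row of the table contributes at least $S/2$ to the expected conditional variance. Moreover,

$$\mathbb E|Z(u)|^\alpha\le C+CQ\sum_{\ell\le R}\ell^{\alpha-2}/h_\ell\le C+CQR^{\alpha-2}\le C.$$

Multiplying $Z$ by an independent random sign makes the density even and preserves all bounds. ∎

## APPENDIX B. PROOF OF THEOREM 1

For (a), suppose that $\tau_b^*=0$. By (2), $X_k$ is independent of $T+\varepsilon$. The characteristic function of $\varepsilon$ is nonzero near zero, so

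$$\operatorname{Cov}\{I(X_k\le x),\exp(i\xi T)\}=0$$

for all $x$ and all small $\xi$. Differentiating twice at zero shows that $\mathbb E(T^2\mid X_k)$ is constant. Identity (A.2) needs only $\mathbb ET^2<\infty$. Together with $\gamma<\infty$, it forces $S_k=0$, a contradiction.

For (b), run Steps 1–3 of Lemma 4 with the functions (A.1), $m=2$, and $Q=\delta^4$ small. Let $\ell$ range over all of $1,2,4,\ldots$, and take $h_\ell=(1+\log_2\ell)^{-2}$.

The bounds on the atoms used only $h_\ell\le1$ and $\sum h_\ell\le2$, so they remain valid. Since $\|\Gamma_\ell(u,\cdot)\|_1=O(\ell^{-2})$, the telescoping series converges in $L^1$ and gives

$$\mathcal R\rho=\Lambda_0+\sum_\ell\Lambda_\ell\quad(|u|\le1),\qquad|\rho(A)|\le C_1M(1+|A|)^{-4}.$$

Step 3 now yields $|\rho|\le\pi$ on the whole plane, so no truncation is needed. The total mass before completion is at most $1/2+CQ<1$.

The resulting random quadratic $Z$ has the same density at every $u\in[-1,1]$, and it is nonconstant with probability at least $1/2$. For $0<\alpha<2$,

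$$\mathbb E|Z(u)|^\alpha\le C+CQ\sum_\ell\ell^{\alpha-2}(1+\log_2\ell)^2<\infty.$$

Since $\mu$ is atomless, the coefficients of $Z$ can be realized as measurable functions of $X_2$. Take $Y=Z(X_1)$. ∎

## APPENDIX C. PROOF OF THEOREM 2

By rank invariance, take $g$ to be the identity. Then $\tilde\Psi(y)=\int a(x)\Delta_k(x,y)\mu(dx)$, so

$$\tilde\Psi(y)^2\le\int\Delta_k(x,y)^2\mu(dx),\qquad|\tilde\Psi(y)-\tilde\Psi(y')|\le|G(y)-G(y')|.$$

Put $t=\|\tilde\Psi\|_\infty$. Since $G$ is continuous, $|\tilde\Psi|\ge t/2$ on a set of $G$-measure at least $t/2$. By (2) and Lemma 2, $\tau^*\ge3t^3\ge cS^{3r\gamma}$.

For sharpness, fix $\zeta\in(0,1)$ and apply Lemma 4 with $L\asymp R^{1-\zeta}$ and $b>\alpha/\zeta$. Realize $Z$ as a measurable function of $X_2$, and put $Y=Z(X_1)$. Each $p_u$ is even, so the conditional distribution function is $1/2+\int_0^yp_u$. It follows that

$$\sup_x|\Delta_1(x,y)|\le CQL^{-2}\{I(|y|\ge L)+(L/R)^b\}.$$

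Use (2), $P(|Y|\ge L)\le CL^{-\alpha}$ and $Q\asymp R^{2-\alpha}$ to obtain

$$\tau^*\le CQ^2L^{-4}\{L^{-\alpha}+(L/R)^{2b}\}\le CR^{-3\alpha+(4+\alpha)\zeta}.$$

Here $R^{-\alpha}\asymp S^{r\gamma}$. Start with a large constant multiple of $S$ and divide $Y$ by a constant, so that (C1) holds and $1\in D(S)$. Taking $\zeta$ small in terms of $\nu$ completes the proof. ∎

## APPENDIX D. PROOF OF THEOREM 3

Put $H=\min(G,1-G)$ and $\hat H=\min(\hat G,1-\hat G)$. Let $\omega_k=\sup|\Delta_k|/\sqrt H$, the supremum being over points with $H>0$. Note that $|\Delta_k|\le H$. We first show that

$$\omega_k^2\ge c/n_*(S)\quad\text{for }k\in D(S).\tag{D.1}$$

Again take $g$ to be the identity. For general $\varepsilon$, (D.1) follows from $\omega_k\ge\|\tilde\Psi\|_\infty$ and Lemma 2. If $\varepsilon=0$, then $H(y)\le\min(1,|y|^{-\alpha})$, and Lemma 2 gives

$$cS^\gamma\le\int_0^\infty y\min\{\omega_k,\ \omega_ky^{-\alpha/2},\ y^{-\alpha}\}\,dy.$$

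Split the integral at $1$ and at $\omega_k^{-2/\alpha}$. It is at most $C\omega_k$ if $\alpha>4$, at most $C\omega_k\log(2/\omega_k)$ if $\alpha=4$, and at most $C\omega_k^{2/r}$ if $\alpha<4$. This proves (D.1).

Next, transform all margins to be uniform. We may assume $\lambda\le1$. Apply Bernstein's inequality to the rectangles $[0,x]\times[0,y]$ and $[0,x]\times(1-y,1]$, with $x,y$ multiples of $1/n$. Each has probability at most $y$. By a union bound over the rectangles and over $k$, with probability at least $1-(np)^{-1}$ all their empirical errors are at most $C\sqrt{\lambda(y+\lambda)}$, with $C$ absolute. Monotonicity and $1/n\le\lambda$ extend this to all $x,y$.

Use the lower rectangles when $G\le1/2$ and the upper ones otherwise. On the same event, uniformly in $k,x,y$,

$$|\hat\Delta_k-\Delta_k|+|\hat G-G|\le C\sqrt{\lambda(H+\lambda)}.$$

In particular, $\hat H+\lambda\asymp H+\lambda$. If $k\in I$, then $\Delta_k=0$, so $\hat\omega_k\le c_0\sqrt\lambda$ for an absolute constant $c_0$.

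If $k\in D(S)$, choose $(x,y)$ with $|\Delta_k|\ge\omega_k\sqrt H/2>0$. Then $H\ge\omega_k^2/4$. By (D.1) and the condition on $n$, the ratio $\omega_k^2/\lambda$ exceeds any prescribed constant. Hence $H\ge\lambda$ and

$$\hat\omega_k\ge c\omega_k-C\sqrt\lambda>c_0\sqrt\lambda.$$

This completes the proof. ∎

## APPENDIX E. PROOF OF THEOREM 4

We first use auxiliary models $Y=Z(X_k)+\varepsilon$, in which the random function $Z$ is drawn afresh for each observation, independently of $\mathbf x$. As in Appendix C, constant rescalings ensure (C1) and $S_k\ge S$. Let $\mathcal K$ be the $\mu$-average of the Kullback–Leibler divergence of the law of $Y$ given $X_k=u$ from a reference law free of $u$.

*Part (a), $\alpha\ge4$.* Choose $v_i$ attaining $\eta(S)$, completed so that $\mathbb Ew=1$. Take $Z=N_0+\sum_{i\ge1}N_iv_i$ and $\varepsilon=0$. Since $V\subset L^\alpha(\mu)$, the $\alpha$th moment is bounded. The conditional law is $N(0,1+w(u))$. With reference law $N(0,2)$, equivalence of norms gives

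$$\mathcal K\le\mathbb E(w-1)^2\le CS^{2\gamma}.$$

*Part (a), $\alpha<4$.* Apply Lemma 4 with $L=R$, and put $\theta=R^{-\alpha}\asymp S^{r\gamma}$. Then $|p_u-p_0|\le C\theta q_R$. With probability $\theta$, replace $Z$ by a constant drawn from $q_R$. The $\alpha$th moment stays bounded because $b>\alpha$. The reference density $(1-\theta)p_0+\theta q_R$ is at least $\theta q_R$. Bounding the divergence by the chi-square divergence gives $\mathcal K\le C\theta$.

*Part (b).* Use Lemma 4 with $L=R$ and the same $\theta$. Let $\varepsilon$ be zero with probability $3/4$ and have density $q_R$ otherwise. For small $S$, $P(|Z(0)|\le R)\ge1/2$, so the density of $Z(0)+\varepsilon$ is at least $cq_R$. Take it as the reference. Since $q_R*q_R\le Cq_R$, the density of $Z(u)+\varepsilon$ differs from it by at most $C\theta q_R$. Hence $\mathcal K\le C\theta^2$.

*Part (c).* Take $Z=N_1v_1+N_2v_2$ from (A.1), with $\delta^2\asymp S$ and $\varepsilon=0$. With reference law $N(0,1)$, we get $\mathcal K\le CS^{2m}$.

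In each case, let $P_k$ be the law of the sample. Let $P_0$ be the law under which $Y$ has the reference distribution and is independent of $\mathbf x$. Since $|\tilde D|\le\sqrt p$, some $k\le p/2$ has $P_0(k\in\tilde D)\le3/\sqrt p$. The data processing inequality gives

$$P_k(k\in\tilde D)\le\frac{n\mathcal K+\log2}{\log(\sqrt p/3)}\le\frac14\tag{E.1}$$

when $c$ is small and $p$ is large.

It remains to make $Z$ a function of observed predictors. For (a) and (b), write $Z=\Phi(U)$ with $U$ uniform on $[0,1)$ and $\Phi$ measurable. Let $F$ be the distribution function of $\mu$, let $M=8n^2$, and take

$$U=\{MF(X_p)+t_{\lfloor MF(X_p)\rfloor}\}\bmod1.$$

For every choice of shifts $t_j$, this variable is uniform and independent of $X_k$. The model therefore has the required form and satisfies (C1) and $k\in D(S)$.

Now draw the shifts independently and uniformly. With probability at least $7/8$, the $n$ observations use distinct shifts. In that case their values of $U$ are independent and uniform, given all predictors. The averaged sample law is thus within $1/8$ of $P_k$ in total variation. By (E.1), some fixed choice of shifts has $P(k\in\tilde D)\le3/8$.

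For (c), choose disjoint blocks $B_1,B_2$ of $M=\lfloor p/4\rfloor$ indices exceeding $p/2$. Replace $N_j$ by $\beta_j^T\mathbf x_{B_j}$, which makes $f$ a polynomial of total degree at most $m+1$. Draw the $\beta_j$ independently from $N(0,I_M/M)$.

Given the $n\times M$ design block $\mathbf X_j$, the vector $\mathbf X_j\beta_j$ is normal with covariance $\Sigma_j=\mathbf X_j\mathbf X_j^T/M$. We have $\mathbb E\|\Sigma_j-I_n\|_F^2=n(n+1)/M$. By Pinsker's inequality, the total variation distance between $N(0,\Sigma_j)$ and $N(0,I_n)$ is at most $C\|\Sigma_j-I_n\|_F$. Hence, for $p\ge Cn^2$, the averaged sample law is within $1/8$ of $P_k$.

Both norms $|\beta_j|$ lie in $[1/2,2]$ with probability at least $0.99$. On that event, (C1) and $k\in D(S)$ hold after the constant rescalings. Some such pair $(\beta_1,\beta_2)$ has $P(k\in\tilde D)\le(3/8)/0.99<1/2$. ∎

## REFERENCES

Anderson, T. W. and Darling, D. A. (1952), 'Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes', *The Annals of Mathematical Statistics* **23**, 193–212.

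Beran, R., Feuerverger, A. and Hall, P. (1996), 'On nonparametric estimation of intercept and slope distributions in random coefficient regression', *The Annals of Statistics* **24**, 2569–2592.

Bergsma, W. and Dassios, A. (2014), 'A consistent test of independence based on a sign covariance related to Kendall's tau', *Bernoulli* **20**, 1006–1028.

Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer.

Butterworth, S. (1930), 'On the theory of filter amplifiers', *Experimental Wireless and the Wireless Engineer* **7**, 536–541.

Chen, S. and Meka, R. (2020), 'Learning polynomials of few relevant dimensions', arXiv:2004.13748.

Damian, A., Lee, J. D. and Bruna, J. (2025), 'The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models', arXiv:2506.05500.

Drton, M., Han, F. and Shi, H. (2020), 'High-dimensional consistent independence testing with maxima of rank correlations', *The Annals of Statistics* **48**, 3206–3227.

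Fan, J. and Lv, J. (2008), 'Sure independence screening for ultrahigh dimensional feature space', *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

Fan, Y., Kong, Y., Li, D. and Lv, J. (2016), 'Interaction pursuit with feature screening and selection', arXiv:1605.08933.

Grünewald, S. and Huang, L. (2026), 'Bergsma–Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws', arXiv:2608.30331.

He, D., Hao, X., Xu, K., He, L. and Liu, Y. (2021), 'Feature screening via Bergsma-Dassios sign correlation learning', *Statistics and Its Interface* **14**, 417–430.

Homma, T. and Saltelli, A. (1996), 'Importance measures in global sensitivity analysis of nonlinear models', *Reliability Engineering and System Safety* **52**, 1–17.

Joshi, N., Misiakiewicz, T. and Srebro, N. (2024), 'On the complexity of learning sparse functions with statistical and gradient queries', arXiv:2407.05622.

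Li, G., Peng, H., Zhang, J. and Zhu, L. (2012), 'Robust rank correlation based screening', *The Annals of Statistics* **40**, 1846–1877.

Li, R., Zhong, W. and Zhu, L. (2012), 'Feature screening via distance correlation learning', *Journal of the American Statistical Association* **107**, 1129–1139.

Mai, Q. and Zou, H. (2015), 'The fused Kolmogorov filter: a nonparametric model-free screening method', *The Annals of Statistics* **43**, 1471–1497.

Masten, M. A. (2018), 'Random coefficients on endogenous variables in simultaneous equations models', *The Review of Economic Studies* **85**, 1193–1250.

Yanagimoto, T. (1970), 'On measures of association and a related problem', *Annals of the Institute of Statistical Mathematics* **22**, 57–63.

Zhou, Y. and Zhu, L. (2018), 'Model-free feature screening for ultrahigh dimensional data through a modified Blum-Kiefer-Rosenblatt correlation', *Statistica Sinica* **28**, 1351–1370.
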